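# Quickest Change Detection in Autoregressive Models without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of an autoregressive (AR) disturbance that appears in white Gaussian noise at an unknown time. Sun and Zou proposed the recursive Ergodic CuSum algorithm for this problem. They established its first-order optimality under Lorden's criterion when the coefficient matrix is invertible and has norm below one. We remove both assumptions and strengthen the conclusion. For arbitrary AR coefficients and every false alarm level $\gamma$, the delay of the algorithm exceeds the minimax delay by at most a constant. This constant depends neither on the dimension nor on a stability margin. If the model has a unit or explosive root, the excess tends to zero. We also determine the minimax delay. It is $\log\gamma/\mathcal K+O(1)$ for stable models, where $\mathcal K$ is the information rate. It is asymptotic to an explicit multiple of $(\log\gamma)^{1/(2r)}$ for unit roots of order $r$, and it is of order $\log\log\gamma$ for explosive models. When the parameters are unknown, a bank of Ergodic CuSums loses $O(\log\log\gamma)$ samples in general and $o(1)$ samples if the model is not stable.

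**Index Terms.** Sequential change detection, hidden Markov model, forward variable, unit root, minimax delay.

## I. Introduction

In quickest change detection (QCD), one watches a data stream and wants to raise an alarm soon after its law changes, while keeping the average run length (ARL) to false alarm above a level $\gamma$. For independent and identically distributed (i.i.d.) samples, the CuSum algorithm solves Lorden's minimax formulation of this problem [2], [3]. Physical disturbances are usually correlated in time, and they are often described by AR models.

This paper considers the model of Sun and Zou [1]. The observations are white noise before the change, and a hidden AR signal is added after it. We allow the signal to be stable, to drift like a random walk, to oscillate without damping, or to grow exponentially.

### A. Related Works

The closest work is [1]. Its Ergodic CuSum algorithm runs one forward filter from time 1 and feeds the resulting log likelihood ratios into the CuSum recursion. The main theorem of [1] gives the worst-case average detection delay (WADD) $(1+o(1))\log\gamma/\mathcal K$, with a matching lower bound. It assumes an invertible coefficient matrix of operator norm less than one, and it rests on an ergodic theorem. For unknown parameters, [1] proves a false alarm bound but no delay bound.

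The general first-order theory for dependent data [5], [6] assumes that the log likelihood ratio, divided by the sample size, converges to a constant. For hidden Markov models (HMMs), Fuh treated CuSum [7] and the Shiryaev–Roberts–Pollak rule [8] with finitely many states. In [9] he obtained second-order optimality of a weighted version of the latter rule in state space models. That result concerns Pollak's criterion [4] and requires a $V$-uniformly ergodic hidden chain.

Liang, Tartakovsky and Veeravalli [10], and recently Huang, Lee and Xie [11], obtain first-order optimality when information grows nonlinearly. They require the log likelihood ratio to concentrate around a deterministic growth function. This fails for AR signals that are not stable, and Section VI shows that the growth function then predicts the wrong leading constant. The econometric literature studies the delays of particular monitoring schemes for unit-root and explosive alternatives, e.g., [12], [13]. It uses directly observed series and a different false alarm criterion.

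### B. Contributions and Major Challenges

Our main result is Theorem 4. It improves the main theorem of [1] in three ways.

1. It holds for all coefficient matrices, with no stability or invertibility condition.
2. It replaces the factor $1+o(1)$ by an additive constant, valid for every $\gamma>1$ and uniform in the dimension and across the stability boundary.
3. It replaces that constant by $o(1)$ whenever the model is not stable.

Together with Theorem 1, it also gives the growth of the minimax delay for every AR model. Theorem 5 extends the guarantees to unknown parameters.

The first challenge is a lower bound that uses no law of large numbers and loses only a constant. We average over the change point with weights proportional to $\mathbb P_\infty(\tau\ge k)$, a standard device [14]. We then show that the Shiryaev–Roberts statistic started at the true change point must be of order $\gamma$ when the alarm is raised.

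The second challenge is Lorden's supremum over the past. Pre-change data can make the filter mean arbitrarily large, and the next likelihood increments are then arbitrarily negative. Hence the increments do not concentrate uniformly over the past, although the delay analysis in [1, Appendix F] uses such uniformity. We replace this step by an inequality that holds for every data sequence (Lemma 4). Its proof follows the value of the forward variable at the origin, using an identity of Savage–Dickey type [15].

### C. Paper Organization

Section II formulates the problem. Section III gives the lower bound and its growth rate. Section IV proves optimality of the Ergodic CuSum algorithm. Section V treats unknown parameters, Section VI works out the scalar case, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $\nu_t\sim\mathcal N(0,I)$ be i.i.d. in $\mathbb R^K$. For an unknown change point $t_0\ge1$, we observe $y_t=\nu_t$ for $t<t_0$ and $y_t=x_t+\nu_t$ for $t\ge t_0$. The disturbance satisfies
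$$x_t=\sum_{i=1}^qA_ix_{t-i}+\omega_t,\qquad t\ge t_0+q,\tag{1}$$
with i.i.d. $\omega_t\sim\mathcal N(0,R)$. The initial block $(x_{t_0},\dots,x_{t_0+q-1})$ has law $\mathcal N(\mu_0,\Sigma_0)$. This block and the two noise sequences are independent. The matrices $R$ and $\Sigma_0$ are positive definite, and the real matrices $A_i$ are arbitrary.

Fix $M\ge1$ such that
$$\|A_i\|\le M,\qquad M^{-1}I\preceq R\preceq MI,\qquad M^{-1}I\preceq\Sigma_0\preceq MI,\qquad |\mu_0|^2\le MK.\tag{2}$$
Every model satisfies (2) for some $M$. Unless stated otherwise, $C$ denotes a constant that depends only on $q$ and $M$ and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a fixed model.

Write $\mathbb P_k$ for the law when $t_0=k$, $\mathbb P_\infty$ for the law with no change, and $\mathcal F_t=\sigma(y_1,\dots,y_t)$. The delays of Lorden and Pollak are
$$\mathrm{WADD}(\tau)=\sup_{k\ge1}\operatorname{ess\,sup}\mathbb E_k[(\tau-k)^+\mid\mathcal F_{k-1}],\qquad \mathrm{CADD}(\tau)=\sup_{k\ge1}\mathbb E_k[\tau-k\mid\tau\ge k].$$
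Let $\mathcal W(\gamma)$ and $\mathcal P(\gamma)$ be their respective infima over stopping times with $\mathbb E_\infty\tau\ge\gamma$. Then $\mathcal P(\gamma)\le\mathcal W(\gamma)$. Throughout, $\gamma>1$ and $b=\log\gamma$.

Put $a(z)=I-\sum_iA_iz^i$. Let $\rho$ be the largest value of $1/|z|$ over the zeros of $\det a(z)$, with $\rho=0$ if there are none. Thus $\rho$ is the spectral radius of the companion matrix. We call the model *stable* if $\rho<1$. The models covered by [1] are stable.

If $\rho\ge1$, let $r$ be the largest order of a pole of $a(z)^{-1}$ on the circle $|z|=1/\rho$. Let $1/z_1,\dots,1/z_d$ be the poles of order $r$ on that circle, and set
$$B_l=\lim_{z\to1/z_l}(1-z_lz)^r\,a(z)^{-1}\neq0 .$$

## III. Universal Lower Bound on WADD

### A. The Likelihood Ratio

Let $L_{k,n}$ be the likelihood ratio of $y_k,\dots,y_n$ under $\mathbb P_k$ against $\mathbb P_\infty$, with $L_{k,k-1}=1$. Put $Z_n=\log L_{1,n}$. Let $m_n$ and $G_n$ be the mean and covariance of $x_{1:n}=(x_1,\dots,x_n)$ under $\mathbb P_1$, and let $J_n=G_n^{-1}$.

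The covariance $G_n$ may grow exponentially with $n$, but the precision $J_n$ stays bounded. This is why stability will not be needed.

**Lemma 1.** *Let $\Lambda=1+M+M(1+qM)^2$. Then $I\preceq I+J_n\preceq\Lambda I$, and*
$$Z_n=\tfrac12|w_n|^2-c_n,\qquad c_n=\tfrac12m_n^\top J_nm_n+\tfrac12\log\det(I+G_n)\in[0,CKn],\tag{3}$$
*where $w_n=(I+J_n)^{-1/2}(y_{1:n}+J_nm_n)$. Under $\mathbb P_1$, $w_n\sim\mathcal N(\bar w_n,G_n)$, with*
$$|\bar w_n|^2\le\Lambda|m_n|^2,\qquad m_n^\top J_nm_n\le CK,\qquad \bar w_n^\top J_n\bar w_n\le CK.$$
*Moreover, $Z_n\le\frac12|y_{1:n}|^2$.*

After the change, $Z_n$ recovers from any deficit at least at the linear rate
$$\kappa=K\Big[\log\Big(1+\frac1{2M}\Big)-\frac12\log\Big(1+\frac1M\Big)\Big]>0 .$$

**Lemma 2.** *We have $\mathbb E_1e^{-Z_n/2}\le e^{-\kappa n/2}$. Let $\sigma\ge0$ be a finite stopping time of $(\mathcal F_n)$, possibly enlarged by a $\sigma$-field independent of the observations. Then*
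$$Z_{\sigma+j}\ge Z_\sigma+\kappa j-V_\sigma\quad\text{for all }j\ge0,\tag{4}$$
*where $V_\sigma\ge0$ and $\mathbb P_1(V_\sigma\ge v)\le e^{-v/2}$ for all $v\ge0$.*

Both lemmas are proved in Appendix A.

### B. The Benchmark Delay

We will compare all delays with
$$U(b)=\sum_{n\ge1}\mathbb P_1(Z_n<b).\tag{5}$$
By Lemma 1, each term is a value of the distribution function of an explicit Gaussian quadratic form.

**Theorem 1.** *As $b\to\infty$, the following hold.*

*(a) If $\rho<1$, then $U(b)=b/\mathcal K+O(1)$, where*
$$\mathcal K=\frac1{4\pi}\int_{-\pi}^{\pi}\big[\operatorname{tr}f(\phi)-\log\det(I+f(\phi))\big]d\phi>0,\qquad f(\phi)=a(e^{-i\phi})^{-1}R\,\big(a(e^{-i\phi})^{-1}\big)^*.$$

*(b) If $\rho=1$, then*
$$U(b)\sim\mathbb E\big[(2/\Xi)^{1/(2r)}\big]\,b^{1/(2r)},\qquad \Xi=\sum_j\lambda_j\int_0^1\Big(\int_0^u\frac{(u-s)^{r-1}}{(r-1)!}\,dW_j(s)\Big)^2du,$$
*and the expectation is finite. Here the $W_j$ are independent standard Brownian motions. The $\lambda_j$ are the positive eigenvalues of $B_1RB_1^*,\dots,B_dRB_d^*$, listed with multiplicity.*

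*(c) If $\rho>1$, then*
$$U(b)=\frac{\log b-(2r-2)\log\log b}{2\log\rho}+O(1).$$

The proof is in Appendix B.

Let $T_b=\inf\{n\ge1:Z_n\ge b\}$. Applying (4) with $\sigma=0$ gives
$$T_b\le1+(b+V_0)/\kappa.\tag{6}$$
The next lemma relates $T_b$ to $U(b)$. It also shows that, when the model is not stable, $Z_n$ usually jumps over a wide neighborhood of $b$.

**Lemma 3.** *(a) $0\le U(b)-(\mathbb E_1T_b-1)\le2/\kappa$.*

*(b) Suppose $\rho\ge1$. Put $\delta=b^{1/10}$ and*
$$\mathcal B_b=\{T_b<q\}\cup\{|Z_n-b|\le\delta\text{ for some }n\ge1\}.$$
*Then $\mathbb P_1(\mathcal B_b)=O(b^{-1/20})$, and the difference in (a) is $O(b^{-1/40})$.*

The proof is in Appendix C.

### C. Universal Lower Bound

**Theorem 2.** *For every $\gamma>1$, $\mathcal P(\gamma)\ge U(b)-C$. If $\rho\ge1$, then $\mathcal P(\gamma)\ge U(b)-O(b^{-1/40})$.*

*Proof.* Let $\mathbb E_\infty\tau\ge\gamma$ and $\mathrm{CADD}(\tau)<\infty$. Truncating $\tau$ at a fixed time does not increase CADD, so we may assume $\gamma\le\gamma':=\mathbb E_\infty\tau<\infty$.

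**Step 1: a random change point.** Define a probability measure on pairs $(k,y)$ by
$$\bar{\mathbb P}(\{k\}\times E)=\mathbb P_k(E\cap\{\tau\ge k\})/\gamma'.$$
Its total mass is $\sum_k\mathbb P_\infty(\tau\ge k)/\gamma'=1$. A prime on a statistic will mean that it is computed from the shifted data $y'_n=y_{k+n-1}$.

Under $\bar{\mathbb P}$, the sequence $y'$ has law $\mathbb P_1$ and is independent of $(k,y_1,\dots,y_{k-1})$. The variable $\sigma=\tau-k+1\ge1$ is a stopping time of the filtration of $y'$ enlarged by these variables. Also $\bar{\mathbb E}\sigma-1\le\mathrm{CADD}(\tau)$, since the left side is an average of conditional delays.

**Step 2: the evidence at the alarm.** Let $Q_{k,n}=\sum_{j=k}^nL_{j,n}$. A change of measure gives, for $u>0$,
$$\bar{\mathbb P}(Q_{k,\tau}\le u)=\frac1{\gamma'}\,\mathbb E_\infty\sum_{k\le\tau}L_{k,\tau}\mathbf 1\{Q_{k,\tau}\le u\}\le\frac u\gamma .$$
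For the inequality, note that the indices in the sum, if there are any, form an interval $\{k_0,\dots,\tau\}$. The sum therefore equals $Q_{k_0,\tau}\le u$. Hence $\xi_1=(b-\log Q_{k,\tau})^+$ satisfies $\bar{\mathbb P}(\xi_1>v)\le e^{-v}$.

**Step 3: from the sum to its first term.** Let $Y=\sup_{n\ge1}Q_{1,n}/L_{1,n}\ge1$. For each $j$, the process $(L_{j,n}/L_{1,n})_{n\ge j-1}$ is a nonnegative $\mathbb P_1$-martingale that starts at $e^{-Z_{j-1}}$. Ville's inequality, applied conditionally on $\mathcal F_{j-1}$, and Lemma 2 give
$$\mathbb E_1\sup_{n\ge j-1}(L_{j,n}/L_{1,n})^{1/2}\le2\,\mathbb E_1e^{-Z_{j-1}/2}\le2e^{-\kappa(j-1)/2}.$$
By subadditivity of the square root, $\mathbb E_1Y^{1/2}\le2/(1-e^{-\kappa/2})\le C$. Put $\xi=\xi_1+\log Y'$. Then
$$Z'_\sigma\ge b-\xi,\qquad\bar{\mathbb E}\xi^2\le C.\tag{7}$$

**Step 4: from evidence to time.** By (4) and (7),
$$D:=(T'_b-\sigma)^+\le1+(\xi+V'_\sigma)/\kappa,$$
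so $\bar{\mathbb E}D^2\le C$. Since $\mathrm{CADD}(\tau)\ge\mathbb E_1T_b-1-\bar{\mathbb E}D$, Lemma 3(a) gives the first claim.

Now let $\rho\ge1$. Outside $\mathcal B'_b\cup\{\xi>\delta\}$, (7) forces $Z'_\sigma>b+\delta$, so $D=0$. By the Cauchy–Schwarz inequality,
$$\bar{\mathbb E}D\le C\big(\mathbb P_1(\mathcal B_b)+C\delta^{-2}\big)^{1/2}=O(b^{-1/40}),$$
uniformly in $\tau$. Lemma 3(b) gives the second claim. ∎

## IV. Asymptotically Optimal Stopping Time

The Ergodic CuSum statistic and stopping time of [1] are
$$S_t=Z_t-\min_{0\le i\le t}Z_i=\max\{0,\,S_{t-1}+Z_t-Z_{t-1}\},\qquad\tau^*=\inf\{t\ge1:S_t\ge b\},$$
with $S_0=0$. Let $\hat x_t$ and $P_t$ be the mean and covariance of $x_t$ given $\mathcal F_{t-1}$ under $\mathbb P_1$. Then
$$Z_t-Z_{t-1}=\tfrac12|y_t|^2-\tfrac12(y_t-\hat x_t)^\top(I+P_t)^{-1}(y_t-\hat x_t)-\tfrac12\log\det(I+P_t).$$
A single Kalman filter of dimension $Kq$ supplies $\hat x_t$ and $P_t$, so the cost per sample depends on neither $t$ nor $\gamma$. For $q=1$ this is exactly the algorithm of [1]. For $q>1$ we update after every sample, whereas [1] updates after blocks of $q$ samples.

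### A. A Pathwise Comparison

For $t\ge q$, put $v_t=(x_{t-q+1},\dots,x_t)$. For $n\ge t$, put $\mu_{t,n}=\mathbb E_1[v_t\mid\mathcal F_n]$.

Let $Z^\circ_{t+1,n}$ be the log likelihood ratio of $y_{t+1},\dots,y_n$ when the signal follows (1) from time $t+1$ with $v_t=0$. Set $Z^\circ_{t+1,t}=0$. This statistic does not involve $\mu_0$, $\Sigma_0$ or any observation up to time $t$.

**Lemma 4.** *For every data sequence,*
$$S_n\ge Z^\circ_{t+1,n}-CK\qquad(n\ge t\ge q),\tag{8}$$
$$Z^\circ_{q+1,n}\ge Z_n-CK-\tfrac\Lambda2|\mu_{q,n}|^2\qquad(n\ge q).\tag{9}$$

The proof is in Appendix D. Inequality (8) says that one filter, which is never restarted, does as well up to a constant as a family of filters restarted at all possible times.

### B. Optimality

**Theorem 3.** *For every $\gamma>1$, $\mathbb E_\infty\tau^*\ge\gamma$ and $\mathrm{WADD}(\tau^*)\le U(b)+C$. If $\rho\ge1$, then $\mathrm{WADD}(\tau^*)\le U(b)+O(b^{-1/40})$.*

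*Proof.* The false alarm bound is the usual Shiryaev–Roberts argument. Put $\mathcal R_t=\sum_{0\le i<t}e^{Z_t-Z_i}$. Then $\mathcal R_t-t$ is a $\mathbb P_\infty$-martingale, and $\mathcal R_{\tau^*}\ge\gamma$ on $\{\tau^*<\infty\}$. Hence $\mathbb E_\infty\min(\tau^*,n)\ge\gamma\,\mathbb P_\infty(\tau^*\le n)$. If $\mathbb E_\infty\tau^*<\infty$, letting $n\to\infty$ gives $\mathbb E_\infty\tau^*\ge\gamma$.

Now let the change occur at $k$, and use primes for the shifted data as before. Apply (8) with $t=k+q-1$, and apply (9) to $y'$. For every pre-change history and every $n\ge q$,
$$S_{k+n-1}\ge Z'_n-\eta,\qquad\eta=CK+\tfrac\Lambda2\sup_{n\ge q}|\mu'_{q,n}|^2.\tag{10}$$
The process $\mu_{q,n}$ is a $\mathbb P_1$-martingale closed by $v_q$. Doob's $L^4$ inequality and (2) give $\mathbb E_k\eta^2\le CK^2$.

Let $N=\inf\{n\ge q:Z'_n\ge b+\eta\}$. By (10), $(\tau^*-k)^+\le N-1$. The variable $N$ depends only on $y'$, so it is independent of $\mathcal F_{k-1}$ and its law does not depend on $k$. Therefore $\mathrm{WADD}(\tau^*)\le\mathbb E N-1$.

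Applying (4) at $T'_b$ gives
$$(N-T'_b)^+\le q+1+(\eta+V'_{T'_b})/\kappa .$$
Since $\kappa\ge K/C$, the right side has second moment at most $C$, whatever the dimension. Lemma 3(a) gives the first delay bound.

If $\rho\ge1$, then outside $\mathcal B'_b\cup\{\eta>\delta\}$ we have $T'_b\ge q$ and $Z'_{T'_b}>b+\eta$, so $N\le T'_b$. The Cauchy–Schwarz inequality and Lemma 3(b) give $\mathbb E(N-T'_b)^+=O(b^{-1/40})$. ∎

**Theorem 4 (main result).** *For every AR model satisfying (2) and every $\gamma>1$, we have $\mathbb E_\infty\tau^*\ge\gamma$ and*
$$U(\log\gamma)-C\le\mathcal P(\gamma)\le\mathcal W(\gamma)\le\mathrm{WADD}(\tau^*)\le U(\log\gamma)+C,$$
*where $C$ depends only on $q$ and $M$. If $\rho\ge1$, then as $\gamma\to\infty$,*
$$\mathrm{WADD}(\tau^*)=\mathcal W(\gamma)+o(1)=\mathcal P(\gamma)+o(1)=U(\log\gamma)+o(1).$$
*In all cases, $\mathcal P(\gamma)$, $\mathcal W(\gamma)$ and $\mathrm{WADD}(\tau^*)$ obey the expansions of Theorem 1 with $b=\log\gamma$.*

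*Proof.* Combine Theorems 1–3. ∎

## V. Data-Driven Setting: A Bank of Ergodic CuSums

Suppose now that only $K$, $q$ and $M$ are known. In particular, we do not know whether the model is stable. In this section, $C$ may also depend on $K$.

Let $\Theta$ be the set of tuples $(A_1,\dots,A_q,R)$ allowed by (2). It has dimension $p=qK^2+K(K+1)/2$. For $b\ge2$, choose $\Theta_b\subset\Theta$ with $|\Theta_b|\le(Cb)^p$ such that every point of $\Theta$ is within $1/b$ of some point of $\Theta_b$, in the operator norm of each component.

For each $\vartheta\in\Theta_b$, run the Ergodic CuSum statistic $S_t(\vartheta)$ with initial law $\mathcal N(0,I)$. Define
$$\hat\tau=\inf\Big\{t\ge1:\max_{\vartheta\in\Theta_b}S_t(\vartheta)\ge b+\log|\Theta_b|\Big\}.$$

**Theorem 5.** *We have $\mathbb E_\infty\hat\tau\ge\gamma$. There is $\gamma_0=\gamma_0(K,q,M)$ such that, for all $\gamma\ge\gamma_0$ and all models satisfying (2),*
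$$\mathrm{WADD}(\hat\tau)\le\mathcal W(\gamma)+C\log\log\gamma .$$
*If the true model has $\rho\ge1$, then $\mathrm{WADD}(\hat\tau)=\mathcal W(\gamma)+o(1)$. Here $\mathcal W(\gamma)$ is the minimax delay when the true model is known.*

The proof is in Appendix E. Together with Theorem 4, it shows that $\hat\tau$ is first-order optimal for every model satisfying (2). The number of filters is polynomial in $\log\gamma$, but the exponent $p$ makes the bank practical only for small $K$ and $q$.

## VI. An Example

Let $K=q=1$ and $x_t=Ax_{t-1}+\omega_t$. Theorem 4 gives
$$\mathcal W(\gamma)=\begin{cases}\dfrac{\log\gamma}{\mathcal K}+O(1),&|A|<1,\\[2mm] \dfrac{\Gamma(1/4)}{\Gamma(3/4)}\sqrt{\dfrac{\log\gamma}{R}}\,(1+o(1)),&|A|=1,\\[2mm] \dfrac{\log\log\gamma}{2\log|A|}+O(1),&|A|>1.\end{cases}$$
In the first line,
$$\mathcal K=\frac12\Big[\frac R{1-A^2}-\log\frac{s+\sqrt{s^2-4A^2}}2\Big],\qquad s=1+A^2+R.$$
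In the second line, $\Xi=R\int_0^1W(u)^2du$. The Cameron–Martin formula [16] states that $\mathbb Ee^{-t\Xi}=(\cosh\sqrt{2tR})^{-1/2}$. Hence
$$\mathbb E\sqrt{2/\Xi}=\sqrt{\frac2\pi}\int_0^\infty t^{-1/2}\,\mathbb Ee^{-t\Xi}\,dt=\frac2{\sqrt{\pi R}}\int_0^\infty\frac{du}{\sqrt{\cosh u}}=\frac{\Gamma(1/4)}{\Gamma(3/4)\sqrt R}\approx\frac{2.959}{\sqrt R}.$$

For $|A|=1$, the cumulative Kullback–Leibler divergence is $\mathbb E_1Z_n\sim Rn^2/4$. Inverting this growth function, as one does when the likelihood ratio concentrates [10], would give the constant $2$ in place of $2.959$. The true minimax delay is about 48% larger.

## VII. Conclusion

The Ergodic CuSum algorithm is minimax up to a dimension-free additive constant for every Gaussian AR disturbance. It is minimax up to a vanishing error when the disturbance is not stable. The dominant roots of the model determine the order of the optimal delay.

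We have not optimized the constant $C$ or the exponent $1/40$, and we do not claim a vanishing gap for stable models. The proofs use the nonsingularity of $R$ and the whiteness of the pre-change data. Removing either assumption would need further arguments.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $n\ge q$, twice the negative log density of $x_{1:n}$ equals, up to an additive constant,
$$(x_{1:q}-\mu_0)^\top\Sigma_0^{-1}(x_{1:q}-\mu_0)+\sum_{t=q+1}^n\Big|R^{-1/2}\Big(x_t-\sum_iA_ix_{t-i}\Big)\Big|^2.\tag{11}$$
Its quadratic part gives $J_n\preceq(\Lambda-1)I$.

The expression (11) vanishes at $m_n$. Evaluating it at $0$ therefore gives $m_n^\top J_nm_n=\mu_0^\top\Sigma_0^{-1}\mu_0\le M^2K$. Also $\det G_n=\det\Sigma_0\,(\det R)^{n-q}\le M^{Kn}$. For $n<q$, $G_n$ is a principal submatrix of $\Sigma_0$, and the same bounds hold. The identity $\det(I+G_n)=\det(I+J_n)\det G_n$ now gives the bound on $c_n$.

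Under $\mathbb P_1$, $y_{1:n}\sim\mathcal N(m_n,I+G_n)$. Hence
$$Z_n=\tfrac12|y_{1:n}|^2-\tfrac12(y_{1:n}-m_n)^\top(I+G_n)^{-1}(y_{1:n}-m_n)-\tfrac12\log\det(I+G_n),$$
which is at most $\frac12|y_{1:n}|^2$. Substituting $(I+G_n)^{-1}=I-(I+J_n)^{-1}$ and completing the square gives (3).

The vector $w_n$ has covariance $(I+J_n)^{-1}(I+G_n)=G_n$ and mean $\bar w_n=(I+J_n)^{1/2}m_n$. The bounds on $\bar w_n$ follow. ∎

*Proof of Lemma 2.* Under $\mathbb P_1$, the conditional law of $y_t$ given $\mathcal F_{t-1}$ is $\mathcal N(\hat x_t,I+P_t)$, and
$$P_t\succeq\operatorname{Cov}(x_t\mid x_{1:t-1})\succeq M^{-1}I.$$
The quantity $\mathbb E_1[e^{-(Z_t-Z_{t-1})/2}\mid\mathcal F_{t-1}]$ is the Bhattacharyya coefficient between this law and $\mathcal N(0,I)$. A nonzero mean only decreases that coefficient. So, if $p_1,\dots,p_K$ are the eigenvalues of $P_t$, it is at most
$$\prod_{i=1}^K\frac{(1+p_i)^{1/4}}{(1+p_i/2)^{1/2}}\le e^{-\kappa/2}.$$
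The last step holds because each factor decreases in $p_i$ and $p_i\ge1/M$.

It follows that $\exp\{[\kappa j-(Z_{\sigma+j}-Z_\sigma)]/2\}$, $j\ge0$, is a supermartingale starting at 1. Taking $\sigma=0$ gives the first claim. For the second, set $V_\sigma=\sup_{j\ge0}[\kappa j-(Z_{\sigma+j}-Z_\sigma)]$ and apply Ville's inequality. ∎

## Appendix B: Proof of Theorem 1

In this appendix and the next, we work under $\mathbb P_1$, and the positive constants $C$ and $c$ may depend on the model.

Expand $a(z)^{-1}=\sum_{j\ge0}H_jz^j$. Then
$$x_t=\sum_{s=1}^tH_{t-s}e_s,\tag{12}$$
where $e_s=\omega_s$ for $s>q$, and $e_1,\dots,e_q$ are linear functions of the initial block. If $\rho<1$, then $H_j$ decays geometrically. If $\rho\ge1$, partial fractions give
$$H_j=\frac{j^{r-1}}{(r-1)!}\sum_{l=1}^dz_l^jB_l+o(j^{r-1}\rho^j).\tag{13}$$

### Part (a)

By (12), $\|G_n\|$ is bounded. By Lemma 1, the spectrum of $G_n$ then lies in a fixed compact subset of $(0,\infty)$, and $|\bar w_n|$ is bounded.

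For $n>2q$, let $\tilde J_n$ be the block circulant matrix of the quadratic form
$$\sum_{t\in\mathbb Z/n\mathbb Z}\Big|R^{-1/2}\Big(x_t-\sum_iA_ix_{t-i}\Big)\Big|^2.$$
Its eigenvalues are those of the matrices $f(2\pi j/n)^{-1}$, $0\le j<n$. By (11), $J_n-\tilde J_n$ has rank at most $2Kq$. The eigenvalue counting functions of $J_n$ and $\tilde J_n$ therefore differ by at most $2Kq$. Comparing a Riemann sum with its integral, we obtain for every smooth $\varphi$ on $(0,\infty)$
$$\operatorname{tr}\varphi(G_n)=\frac n{2\pi}\int_{-\pi}^\pi\operatorname{tr}\varphi(f(\phi))\,d\phi+O(1).$$
Together with (3), this gives
$$\mathbb E_1Z_n=n\mathcal K+O(1),\qquad\operatorname{Var}_1Z_n=n\varsigma^2+O(1),\qquad\varsigma^2=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}f(\phi)^2\,d\phi.$$
Both $\mathcal K$ and $\varsigma^2$ are positive because $f$ is positive definite.

We use the nonuniform Berry–Esseen inequality [17]. For independent centered $X_i$ with total variance $s^2$, it states that
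$$\Big|\mathbb P\Big(\sum_iX_i<su\Big)-\Phi(u)\Big|\le\frac{C_0\sum_i\mathbb E|X_i|^3}{s^3(1+|u|)^3},$$
where $\Phi$ is the standard normal distribution function and $C_0$ is an absolute constant. In an eigenbasis of $G_n$, the variable $Z_n-\mathbb E_1Z_n$ is such a sum, with $Kn$ terms whose third absolute moments are bounded.

Put $u_n=(b-n\mathcal K)/(\varsigma\sqrt n)$. The exactly standardized value of $b$ differs from $u_n$ by at most $C(n^{-1/2}+|u_n|/n)$. Hence, for all $n$ beyond a constant,
$$|\mathbb P_1(Z_n<b)-\Phi(u_n)|\le Cn^{-1/2}(1+|u_n|)^{-3}.$$
These errors have a bounded sum, as the following three ranges show.

- For $n<b/(2\mathcal K)$, we have $|u_n|\ge c\sqrt b$.
- For $b/(2\mathcal K)\le n\le2b/\mathcal K$, each error is at most $Cb^{-1/2}(1+|n-b/\mathcal K|/\sqrt b)^{-3}$.
- For $n>2b/\mathcal K$, each error is at most $Cn^{-2}$.

Finally, $u_n$ decreases in $n$, so
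$$\sum_{n\ge1}\Phi(u_n)=\int_0^\infty\Phi\Big(\frac{b-\mathcal Kt}{\varsigma\sqrt t}\Big)dt+O(1).$$
The integral is the expected time that the process $\mathcal Kt+\varsigma W(t)$ spends below $b$, where $W$ is a standard Brownian motion. It equals $b/\mathcal K+\varsigma^2/(2\mathcal K^2)$. This proves (a).

### Part (b)

Let $x_t^\circ=\sum_{s=1}^tH_{t-s}\omega_s$ be the process started from zero. We first show that
$$n^{-2r}\sum_{t\le n}|x^\circ_t|^2\Rightarrow\Xi.\tag{14}$$
The argument is the classical one for unstable autoregressions [18].

The remainder in (13) contributes $o(n^{2r})$ to the expected energy and can be dropped. The processes $n^{-1/2}\sum_{s\le nu}z_l^{-s}R^{-1/2}\omega_s$, $0\le u\le1$, are Gaussian with independent increments. By Donsker's theorem and a covariance computation, they converge jointly to Brownian motions. The limit is standard real when $z_l=\pm1$ and standard circular complex otherwise. Conjugate roots give conjugate limits, and the limits are otherwise independent.

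By summation by parts, the processes
$$Y_{l,n}(u)=n^{-1/2}\sum_{s\le nu}\frac{(u-s/n)^{r-1}}{(r-1)!}\,z_l^{-s}R^{-1/2}\omega_s$$
converge jointly in law, in the uniform norm, to the $(r-1)$-fold integrals $Y_l$ of these Brownian motions. Up to a term tending to zero in probability, the left side of (14) equals
$$\frac1n\sum_{t\le n}\Big|\sum_lz_l^tB_lR^{1/2}Y_{l,n}(t/n)\Big|^2.$$

A cross term with $l\neq l'$ contains the factor $(z_l\bar z_{l'})^t$, whose partial sums are bounded. Since the $Y_{l,n}$ are asymptotically equicontinuous, such terms tend to zero in probability. The limit is therefore $\sum_l\int_0^1|B_lR^{1/2}Y_l(u)|^2du$. Take a singular value decomposition of each $B_lR^{1/2}$, and split each conjugate pair into real and imaginary parts. This identifies the law of the limit with that of $\Xi$ and proves (14).

The vector $w_n$ has the law of $x_{1:n}-m_n+\bar w_n$. By (12) and (13), the initial block and the two mean vectors contribute expected energy $O(n^{2r-1})$. Also $c_n=O(n)=o(n^{2r})$. Hence $n^{-2r}Z_n\Rightarrow\Xi/2$. For almost every $s>0$, taking $n=\lceil sb^{1/(2r)}\rceil$ gives
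$$\mathbb P_1(Z_n<b)\longrightarrow\mathbb P(s^{2r}\Xi<2).\tag{15}$$

To integrate (15) over $s$ we need a dominating function. Since $\Xi>0$ almost surely, (14) gives a constant $C_1$ such that
$$\mathbb P\Big(\sum_{t\le\ell}|x_t^\circ|^2<\ell^{2r}/C_1\Big)\le\frac12\quad\text{for all large }\ell.$$
Take $\ell=\lceil(2C_1(b+c_n))^{1/(2r)}\rceil$, and cut the times $q+1,\dots,n$ into blocks of length $\ell$. Given the earlier values, each block of $x_{1:n}-m_n+\bar w_n$ is a translate of a copy of $x^\circ_{1:\ell}$.

Anderson's inequality [19] says that translating a centered Gaussian vector cannot increase the probability of a ball centered at the origin. Therefore
$$\mathbb P_1(Z_n<b)\le2^{-\lfloor(n-q)/\ell\rfloor}.$$
For $n=\lceil sb^{1/(2r)}\rceil$ and large $b$, we have $\ell\le Cb^{1/(2r)}\sqrt{1+s}$. The probability is thus at most $Ce^{-c\sqrt s}$. Dominated convergence gives
$$b^{-1/(2r)}U(b)\longrightarrow\int_0^\infty\mathbb P(s^{2r}\Xi<2)\,ds=\mathbb E\big[(2/\Xi)^{1/(2r)}\big]<\infty .$$

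### Part (c)

Put $h_n=n^{2r-2}\rho^{2n}$. By (12) and (13), $\mathbb E_1|y_{1:n}|^2\le Ch_n$. Lemma 1 and Markov's inequality give
$$\mathbb P_1(Z_n\ge b)\le Ch_n/b.$$

The Vandermonde matrix of $z_1,\dots,z_d$ is invertible. By (13), any $d$ consecutive large indices therefore include one with $\|H_j\|^2\ge ch_j$. Since $\operatorname{Cov}(x_n)\succeq H_jRH_j^\top$ for every $j<n-q$, we get $\|G_n\|\ge ch_n$ for large $n$. Projecting $w_n$ on a top eigenvector of $G_n$ yields
$$\mathbb P_1(Z_n<b)\le C\sqrt{(b+n)/h_n}.$$

Let $n_b=\min\{n:h_n\ge b\}$. We have $h_{n+1}\ge\rho^2h_n$. So the first bound has a bounded sum over $n<n_b$, and the second has a bounded sum over $n\ge n_b$. Thus $U(b)=n_b+O(1)$. Solving $h_n=b$ gives the stated expansion. ∎

## Appendix C: Proof of Lemma 3

The difference in (a) is the expected number of indices $n>T_b$ with $Z_n<b$. By (4), this number is at most $V_{T_b}/\kappa$, and $\mathbb E_1V_{T_b}\le2$. This proves (a).

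For (b), we first bound the probability that a single $Z_n$ lies near $b$. For $\varepsilon>0$, the Kullback–Leibler divergence of the law of $e^{-\varepsilon}w_n$ from that of $w_n$ is
$$\tfrac12Kn(e^{-2\varepsilon}-1+2\varepsilon)+\tfrac12(1-e^{-\varepsilon})^2\,\bar w_n^\top J_n\bar w_n\le C\varepsilon^2n.$$
By Pinsker's inequality, for every $s>0$,
$$\mathbb P_1\big(s\le\tfrac12|w_n|^2\le se^{2\varepsilon}\big)=\mathbb P_1\big(\tfrac12|w_n|^2\ge s\big)-\mathbb P_1\big(\tfrac12|e^{-\varepsilon}w_n|^2\ge s\big)\le C\varepsilon\sqrt n .$$
Take $s=b-\delta+c_n$, which is at least $b/2$ for large $b$, and take $\varepsilon=\delta/s$. Then
$$\mathbb P_1(|Z_n-b|\le\delta)\le C\delta\sqrt n/b.$$
The sum of these bounds over $n\le n_0:=b^{11/20}$ is $O(b^{-3/40})$.

Next we treat $n>n_0$. By Theorem 1 and part (a), $\mathbb E_1T_{2b}=O(\sqrt b)$, so $\mathbb P_1(T_{2b}>n_0)=O(b^{-1/20})$. If $T_{2b}\le n_0$ and $V_{T_{2b}}<b-\delta$, then (4) gives $Z_n>b+\delta$ for all $n>n_0$. The condition on $V_{T_{2b}}$ fails with probability at most $e^{-(b-\delta)/2}$.

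Finally, $\mathbb P_1(T_b<q)=O(1/b)$ by Lemma 1 and Markov's inequality. Adding these bounds gives $\mathbb P_1(\mathcal B_b)=O(b^{-1/20})$.

Outside $\mathcal B_b\cup\{V_{T_b}>\delta\}$, the process $Z_n$ never returns below $b$ after $T_b$. The Cauchy–Schwarz inequality then bounds the difference in (a) by $O(b^{-1/40})$. ∎

## Appendix D: Proof of Lemma 4

Here $C$ again depends only on $q$ and $M$. All densities are Gaussian and continuous, so the identities below hold for every data sequence.

**Step 1: factorization at the origin.** For $n\ge t\ge q$, define
$$\alpha_{t,n}(v)=e^{Z_n}\,p_1(v_t=v\mid y_{1:n}),\qquad\psi_t=\log\alpha_{t,t}(0).$$
Thus $\alpha_{t,t}$ is the forward variable of [1] divided by the pre-change density.

Given $v_t=0$, the later observations are independent of $y_{1:t}$ and follow the model started from zero. Hence
$$\log\alpha_{t,n}(0)=\psi_t+Z^\circ_{t+1,n}.\tag{16}$$
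The posterior covariance of $x_{1:n}$ is $(I+J_n)^{-1}$. By Lemma 1, the posterior covariance $\Sigma$ of any block $v_t$ satisfies $\Lambda^{-1}I\preceq\Sigma\preceq I$. Consequently,
$$Z_n-CK-\tfrac\Lambda2|\mu_{t,n}|^2\le\log\alpha_{t,n}(0)\le Z_n+CK.\tag{17}$$

The number $\psi_q$ is the log density of $\mathcal N(\mu_0,\Sigma_0)$ at $0$, so $|\psi_q|\le CK$. Taking $t=q$ in (16) and using the left half of (17) proves (9).

**Step 2: a contraction.** The conditional likelihood ratio of $y_s$ given $x_s$ is $\exp(x_s^\top y_s-|x_s|^2/2)$. It equals 1 when $x_s=0$. Therefore
$$e^{\psi_{t+q}}=\int\alpha_{t,t}(v)\,p_1(v_{t+q}=0\mid v_t=v)\,dv .$$
By (1) and (2), the transition density in the integrand is at least $\exp(-CK-g|v|^2/2)$, where $g=M(qM)^2$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $v_t$ given $y_{1:t}$. A Gaussian integral gives
$$\psi_{t+q}\ge Z_t-CK-\tfrac12\log\det(I+g\Sigma)-\tfrac12\mu^\top g(I+g\Sigma)^{-1}\mu .$$
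Put $\theta=g/(1+g)<1$. Since $\Sigma\preceq I$, we have $g(I+g\Sigma)^{-1}\preceq\theta\Sigma^{-1}$ and $\log\det(I+g\Sigma)\le CK$. By the definition of $\psi_t$,
$$\tfrac12\mu^\top\Sigma^{-1}\mu=Z_t-\psi_t-\tfrac12\log\det(2\pi\Sigma)\le Z_t-\psi_t+CK.$$
Combining these bounds gives
$$\psi_{t+q}\ge(1-\theta)Z_t+\theta\psi_t-CK.$$
Let $\underline Z_t=\min_{0\le i\le t}Z_i$. This sequence is nonincreasing and satisfies $\underline Z_t\le Z_t$. Hence
$$\underline Z_{t+q}-\psi_{t+q}\le\theta\,(\underline Z_t-\psi_t)+CK.\tag{18}$$

**Step 3: initial values.** We already know that $\psi_q\ge-CK$. For $q<t<2q$, write $e^{\psi_t}=\int e^{F(x)}dx$, where $x=(x_1,\dots,x_{t-q})$ and
$$F(x)=\log p_1\big(x_{1:t}=(x,0)\big)+\sum_{s\le t-q}\big(x_s^\top y_s-\tfrac12|x_s|^2\big).$$
The function $F$ is quadratic, and its Hessian is at least $-\Lambda I$. Therefore
$$\int e^{F(x)}dx\ge e^{F(0)}\int e^{\nabla F(0)^\top x-\Lambda|x|^2/2}dx\ge e^{F(0)}(2\pi/\Lambda)^{K(t-q)/2}.$$
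The value $F(0)$ does not depend on the data and is at least $-CK$. Since $\underline Z_t\le Z_0=0$, we obtain $\underline Z_t-\psi_t\le CK$ for $q\le t<2q$.

By (18) and $1/(1-\theta)=1+g$, the bound $\underline Z_t-\psi_t\le CK$ extends to all $t\ge q$ with a larger constant.

**Step 4: conclusion.** By (16) and the right half of (17),
$$S_n\ge Z_n-\underline Z_t\ge Z^\circ_{t+1,n}+\psi_t-\underline Z_t-CK\ge Z^\circ_{t+1,n}-CK .$$
This is (8). ∎

## Appendix E: Proof of Theorem 5

Here $C$ depends on $K$, $q$ and $M$.

**False alarms.** Sum the statistics $\mathcal R_t$ from the proof of Theorem 3 over $\Theta_b$. This sum minus $|\Theta_b|t$ is a $\mathbb P_\infty$-martingale, and the sum is at least $|\Theta_b|\gamma$ at time $\hat\tau$. Optional stopping, as before, gives $\mathbb E_\infty\hat\tau\ge\gamma$.

**Dependence on the parameter.** Let $\vartheta$ be the true parameter, and let $\tilde\vartheta\in\Theta_b$ be within $1/b$ of it. For a segment $y$ of $\ell$ observations, the log likelihood ratio of the model started from zero is
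$$Z^\circ(\vartheta)=\tfrac12y^\top(I+J^\circ_\vartheta)^{-1}y-\tfrac12\log\det(I+J^\circ_\vartheta)-\tfrac\ell2\log\det R .$$
Here $J^\circ_\vartheta$ is the matrix of the form $\sum_{t=1}^\ell|R^{-1/2}(x_t-\sum_iA_ix_{t-i})|^2$, with $x_t=0$ for $t\le0$.

Uniformly in $\ell$, we have $\|J^\circ_\vartheta\|\le C$ and $\|J^\circ_\vartheta-J^\circ_{\tilde\vartheta}\|\le C/b$. Hence
$$|Z^\circ(\vartheta)-Z^\circ(\tilde\vartheta)|\le\frac Cb\big(|y|^2+\ell\big),\qquad|y|^2\le C\big(Z^\circ(\vartheta)+C\ell\big).$$
It follows that, for some constant $C_2$,
$$Z^\circ(\tilde\vartheta)\ge(1-C_2/b)\,Z^\circ(\vartheta)-C_2\ell/b.\tag{19}$$

**Delay.** Let the change occur at $k$, and let $b\ge2C_2$. Apply (8) to the filter with parameter $\tilde\vartheta$, then (19), and then (9) to the true model. With $\eta$ as in (10), we get for every history and every $n\ge q$
$$S_{k+n-1}(\tilde\vartheta)\ge(1-C_2/b)(Z'_n-\eta)-C_2n/b-C .$$
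Since $\log|\Theta_b|\le C\log b$, there is a constant $C_3$ such that $(\hat\tau-k)^+\le\hat N-1$, where
$$\hat N=\inf\{n\ge q:Z'_n\ge b+\eta+C_3\log b+C_3n/b\}.$$
The variable $\hat N$ depends only on $y'$, so $\mathrm{WADD}(\hat\tau)\le\mathbb E\hat N-1$.

Put $\hat\eta=\eta+C_3\log b+C_3T'_b/b$. By (6), $\mathbb E\hat\eta^2\le C(\log b)^2$. Once $C_3/b\le\kappa/2$, applying (4) at $T'_b$ gives
$$(\hat N-T'_b)^+\le q+1+2(\hat\eta+V'_{T'_b})/\kappa .$$
The right side has $L^2$ norm at most $C\log b$. By Lemma 3(a), $\mathrm{WADD}(\hat\tau)\le U(b)+C\log b$.

If $\rho\ge1$, then $\hat N\le T'_b$ outside $\mathcal B'_b\cup\{\hat\eta>\delta\}$. This event has probability $O(b^{-1/20})$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\hat N-T'_b)^+=O(b^{-1/40}\log b)=o(1).$$
Theorem 2 converts these bounds in terms of $U(b)$ into the stated bounds in terms of $\mathcal W(\gamma)$. ∎
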